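# A Sharp Gradient Complexity Bound for an Inexact Tikhonov-Regularized Primal–Dual Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Xiao recently proposed an inexact primal–dual algorithm that converges to the minimum-norm saddle point of a convex–concave function, with residual $O(k^{-2})$ after $k$ outer iterations. We determine how many gradient evaluations are needed to run it, in the worst case over problems of arbitrary dimension with a given global Lipschitz constant. With its relative residual test, $N$ outer iterations cost $\Theta(N^2\log N)$ evaluations. The lower bound holds for every deterministic or randomized first-order implementation, even one that treats all subproblems jointly. We then add to the test a computable allowance of order $\omega_k k^{-3/2}$. For $\omega_k\in[0,1]$ satisfying two monotonicity conditions, the cost becomes $\Theta(N^2\log(2+\min\{N,1/\omega_N\}))$. Thus $k^{-3/2}$ is exactly the order of allowance that removes the logarithm. The relaxed test preserves minimum-norm convergence, the $O(k^{-2})$ residual and the $o(k^{-2})$ gap. The main construction is a smooth saddle function whose proximal trajectory passes through $\Theta(N)$ hard subproblems, only one of which can be advanced by any query.

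**Keywords.** Convex–concave saddle-point problems, Tikhonov regularization, inexact proximal methods, oracle lower bounds, warm starts

## 1 Introduction

Let $\mathcal X$ and $\mathcal Y$ be real Hilbert spaces, and consider

$$
\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \mathcal L(x,y),\qquad \mathcal L(x,y)=f(x)+\Psi(x,y)-g(y).
$$

We write $z=(x,y)$ and $F(z)=(\nabla_x\mathcal L(z),-\nabla_y\mathcal L(z))$. Since we count gradient evaluations, we use a global smoothness bound.

**Assumption 1.1.** The functions $f,g,\Psi$ are continuously differentiable, $f$ and $g$ are convex, and $\mathcal L$ is convex–concave and has a saddle point. The mapping $F$ is $L$-Lipschitz.

Then $F$ is maximally monotone. We denote its zero of least norm by $z^*=(x^*,y^*)$, and the gap at this point by $\mathcal G(z)=\mathcal L(x,y^*)-\mathcal L(x^*,y)$.

The algorithm of Li and Xiao [8] has parameters $\alpha>3$, $1/(\alpha-1)<\theta<1/2$ and $c,s>0$. Put

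$$
a=\theta^{-1}-2>0,\qquad r=\alpha+1-\theta^{-1}>2,\qquad d=ar-c,\qquad \lambda=\theta s^2,\qquad \eta_k=\frac{\lambda k^2}{k+r}. \tag{1}
$$

Starting from $z_1,q_1$, iteration $k\ge2$ forms a center $v_k$ and seeks a point $z_k$ with small residual $R_k$, where

$$
q_k=\frac{kq_{k-1}+dz_{k-1}}{k+a},\qquad v_k=\frac{kz_{k-1}+q_k}{k+r},\qquad R_k=z_k-v_k+\eta_kF(z_k). \tag{2}
$$

The point is accepted when

$$
\|R_k\|\le\frac{\sigma}{k+r}\|z_k-z_{k-1}\|,\qquad 0<\sigma<\frac{r-2}{2}. \tag{3}
$$

### 1.1 Motivation and related works

Li and Xiao [8] proved that $z_k\to z^*$, $\|F(z_k)\|=O(k^{-2})$, $\mathcal G(z_k)=o(k^{-2})$ and $\|z_k-z_{k-1}\|=o(k^{-1})$. These rates count outer iterations, and the inner work is measured experimentally. The $k$th subproblem has condition number of order $k$, so a standard linearly convergent solver uses $O(N^2\log N)$ evaluations over $N$ iterations. Anchored extragradient methods [3, 7, 14] reach a residual of the same order with $O(N^2)$ evaluations. Consecutive subproblems are very close to one another, which suggests that a better inner solver might remove the logarithm.

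Logarithmic overheads are common in double-loop methods. One appears in the inexact Halpern method of Diakonikolas [6]. For convex minimization, Carmon et al. [5] removed such a factor by changing the accuracy requirement. For the Halpern proximal method, Yang et al. [13] retain the accelerated rate with tolerances $k^{-p}$, $p>3/2$. Antonakopoulos and Wright [1], using an outer scheme that they credit to X. Zhang et al., combine a tolerance of order $N^{-3/2}$ with a predictor and control the inner work through the aggregate predictor error. These are sufficient conditions. They do not show that a smaller tolerance must increase the total work.

The classical lower bounds do not show this either. Those in [9, 11, 14] concern a single approximate solution, and at accuracy $N^{-2}$ they have order $N^2$. The bound of Zhang et al. [15] concerns a single strongly convex–concave problem, and at the scale of one subproblem it has order $N\log N$. Such bounds cannot simply be added, because every query returns information about the one function $\mathcal L$ shared by all subproblems. This differs from finite-sum lower bounds [12], where the oracle itself exposes only one component at a time.

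### 1.2 Main contributions

We study the family of tests

$$
\|R_k\|\le\delta_k\|z_k-z_{k-1}\|+\omega_kk^{-3/2}M_{k-1},\qquad M_k=\max\{\lambda\|F(z_1)\|,\|q_1\|,\|z_1\|,\dots,\|z_k\|\}, \tag{4}
$$

under the conditions

$$
\begin{gathered}
\delta_k=\sigma(k+r)^{-\beta},\qquad \beta>\tfrac12,\qquad 0<\delta_2\le\tfrac12,\\
0\le\omega_k\le1,\qquad (\omega_k)\text{ nonincreasing},\qquad (\sqrt k\,\omega_k)\text{ nondecreasing}.
\end{gathered}\tag{5}
$$

Test (3) is covered by $\beta=1$ and $\omega_k\equiv0$. A finite or infinite sequence satisfying (2) and (4) is called *admissible*.

A *method* may be randomized. It queries arbitrary points $z$, receives $\mathcal L(z)$ and $F(z)$, and has unlimited memory and computation. It may postpone all outputs until its last query. Let $\mathcal Q_N$ be the least query budget with which a method can return an admissible sequence $z_2,\dots,z_N$ with probability at least $1/2$, for every initialization and every problem satisfying Assumption 1.1 in Euclidean spaces of any dimension.

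Under (1) and (5), our results are as follows.

**(a)** For all sufficiently large $N$,

$$
\mathcal Q_N\asymp\lambda LN^2\log\bigl(2+\min\{N,1/\omega_N\}\bigr),
$$

where $1/0=\infty$ (Theorem 4.2). In particular, test (3) costs $\Theta(N^2\log N)$ evaluations with the best possible inner solver.

**(b)** We have $\mathcal Q_N=O(N^2)$ if and only if $\inf_k\omega_k>0$. Every test in the family retains strong convergence to $z^*$, the residual rate $O(k^{-2})$ and the gap rate $o(k^{-2})$ (Theorem 2.3). For the increments we prove only $O(k^{-1})$.

**(c)** The lower bound follows from a direct-sum theorem for proximal steps (Theorem 4.1). Suppose that the stepsizes are at most $\bar\eta$ and at least of order $k\bar\eta/N$, and that $N$ and $\bar\eta L$ are large. Then taking $N$ steps with residuals at most $\varepsilon=O(N^{-3/2})$ requires

$$
\Omega\bigl(\bar\eta LN\log(2+\min\{N,N^{-3/2}/\varepsilon\})\bigr)
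$$

queries on some problem with $\|z^*\|=1$. This also applies to the classical Halpern proximal iteration.

The main new results are the lower bounds. The upper bound adapts the predictor argument of [1] to the recursion (2).

### 1.3 Organization

Section 2 analyzes admissible sequences and proves the upper bound. Section 3 constructs the hard problems. Section 4 proves the lower bound and derives the complexity results.

## 2 Convergence Analysis and an Upper Bound

In this section, $C$ denotes a constant that depends only on $a,r,d,\sigma,\beta$ and may change between occurrences. We begin with a stability estimate in the weighted norm used in [8].

**Lemma 2.1.** *Let $a,r>0$ and $d<ar$. Put $\varpi=1/|d|$ if $d\ne0$ and $\varpi=1/(ar)$ otherwise, and let $|(z,q)|^2=\|z\|^2+\varpi\|q\|^2$. There are $\mu_0,C>0$, depending only on $a,r,d$, such that the vectors in (2) satisfy*

$$
|(v_k,q_k)|\le\Bigl(1-\frac{\mu_0}{k}+\frac{C}{k^2}\Bigr)|(z_{k-1},q_{k-1})|,\qquad
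\|q_k\|\le\max\Bigl\{\|q_1\|,\frac{|d|}{a}\max_{i<k}\|z_i\|\Bigr\}. \tag{6}
$$

*If $\|z_i\|\le\|v_i\|+e_i$ with $e_i\ge0$ for $2\le i\le k$, then*

$$
\|z_k\|\le C\Bigl(\|z_1\|+\|q_1\|+\sum_{i=2}^k(i/k)^{\mu_0}e_i\Bigr). \tag{7}
$$

*Proof.* Up to an operator of norm $O(k^{-2})$, the map $(z_{k-1},q_{k-1})\mapsto(v_k,q_k)$ is

$$
(z,q)\mapsto(z,q)-k^{-1}(rz-q,\ aq-dz).
$$

The weighted inner product of $(z,q)$ with $(rz-q,aq-dz)$ equals

$$
r\|z\|^2+\varpi a\|q\|^2-(1+\varpi d)\langle z,q\rangle.
$$

This form is positive definite because $(1+\varpi d)^2<4\varpi ar$, which proves the first inequality in (6). The second holds because $q_k$ is a convex combination of $q_{k-1}$ and $(d/a)z_{k-1}$. Finally, $|(z_i,q_i)|\le|(v_i,q_i)|+e_i$, and iterating (6) gives (7). ∎

If $M_1=0$, monotonicity and (4) force $z_k\equiv0=z^*$. We therefore assume $M_1>0$. The next lemma controls the iterates and their distances from the predictors

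$$
\widetilde z_k=v_k-\eta_kF(z_{k-1}).
$$

**Lemma 2.2.** *Suppose that Assumption 1.1, (1) and (5) hold. Every admissible sequence satisfies*

$$
k\|z_k-z_{k-1}\|+\lambda k^2\|F(z_k)\|+k^{3/2}\|R_k\|\le CM_{k-1},\qquad
\sum_{k=2}^N\frac{k^3\|z_k-\widetilde z_k\|^2}{M_{k-1}^2}\le CN. \tag{8}
$$

*Moreover, $M_k\le C(M_1+\|z^*\|)$. If $z_1=q_1=0$, then also $M_k\le C\lambda k^2\|F(0)\|$.*

*Proof.* Set $\Delta_k=z_k-z_{k-1}$, $P_k=\Delta_k-R_k$ and $T_k=\widetilde z_k-z_{k-1}$. Since $T_k-P_k=\eta_k(F(z_k)-F(z_{k-1}))$, monotonicity gives $\|\Delta_k\|^2\le\langle T_k+R_k,\Delta_k\rangle$. Hence

$$
\|\Delta_k\|\le\|T_k\|+\|R_k\|,\qquad
\|P_k\|^2+\|z_k-\widetilde z_k\|^2\le\|T_k\|^2+\|R_k\|^2. \tag{9}
$$

By (4) and $\delta_k\le1/2$,

$$
\|R_k\|\le2\delta_k\|T_k\|+2k^{-3/2}M_{k-1}. \tag{10}
$$

Let $S_k=rz_{k-1}-q_k$. Then $\eta_kF(z_k)=-P_k-S_k/(k+r)$, and therefore

$$
T_{k+1}=\frac{\eta_{k+1}}{\eta_k}P_k-\frac{S_{k+1}-(1+1/k)^2S_k}{k+1+r}.
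$$

Here $S_{k+1}-S_k=r(P_k+R_k)-(q_{k+1}-q_k)$. Also, (6) gives $\|S_k\|\le CM_{k-1}$ and $\|q_{k+1}-q_k\|\le CM_k/k$. Thus

$$
\|T_{k+1}\|\le\Bigl(1-\frac{r-1}{k}+\frac C{k^2}\Bigr)\|P_k\|+\frac rk\|R_k\|+\frac{CM_k}{k^2}.
$$

Denote by $\mathsf T_k,\mathsf P_k,\mathsf E_k$ the norms of $T_k,P_k,z_k-\widetilde z_k$, each multiplied by $k/M_{k-1}$. Since $M_k$ is nondecreasing, we obtain

$$
\begin{aligned}
\mathsf P_k^2+\mathsf E_k^2&\le(1+8\delta_k^2)\mathsf T_k^2+\frac8k,\\
\mathsf T_{k+1}&\le\Bigl(1-\frac{r-2}{k}+\frac C{k^2}\Bigr)\mathsf P_k+\frac{C\delta_k}{k}\mathsf T_k+\frac Ck.
\end{aligned}\tag{11}
$$

If $\mathsf T_k\le A$ with $A\ge1$, then $\mathsf P_k\le(1+4\delta_k^2)A+4/k$. Because $k\delta_k^2\to0$, it follows that

$$
\mathsf T_{k+1}\le A-\frac{r-2}{2k}A+\frac Ck
$$

beyond an index independent of $A$. Together with $\mathsf T_2\le C$ and $r>2$, this proves by induction that $\mathsf T_k,\mathsf P_k\le C$. The first estimate in (8) now follows from (9), (10) and the formula for $\eta_kF(z_k)$.

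Returning to (11), we get $\mathsf E_k^2\le\mathsf T_k^2-\mathsf T_{k+1}^2+C/k$. Multiplying by $k$ and summing proves the second estimate.

Next put $\bar z_k=z_k-z^*$, $\bar q_k=q_k-(d/a)z^*$ and $\bar v_k=(k\bar z_{k-1}+\bar q_k)/(k+r)$. The barred variables obey the first two relations in (2), and

$$
\bar z_k+\eta_kF(z_k)=\bar v_k+\bar e_k,\qquad \bar e_k=R_k-\frac{c\,z^*}{a(k+r)}. \tag{12}
$$

Monotonicity gives $\|\bar z_k\|\le\|\bar v_k\|+\|\bar e_k\|$. By (7) and (8),

$$
M_k\le C(M_1+\|z^*\|)+C\sum_{i=2}^k i^{-3/2}M_{i-1}.
$$

The discrete Gronwall inequality yields the first bound on $M_k$.

Monotonicity also gives $\|z_k\|\le\|v_k\|+\eta_k\|F(0)\|+\|R_k\|$. When $z_1=q_1=0$, the same argument therefore applies with the nondecreasing term $C\lambda k^2\|F(0)\|$ in place of $C(M_1+\|z^*\|)$. ∎

With these bounds, the selection argument of [8] extends to the relaxed test.

**Theorem 2.3.** *Under Assumption 1.1, (1) and (5), every infinite admissible sequence converges strongly to $z^*$, and*

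$$
\|F(z_k)\|\le\frac{C(M_1+\|z^*\|)}{\lambda k^2},\qquad \mathcal G(z_k)=o(k^{-2}),\qquad \|z_k-z_{k-1}\|=O(k^{-1}).
$$

*Proof.* Lemma 2.2 gives boundedness and the first and third estimates. Since $F$ is maximally monotone, every weak cluster point of $(z_k)$ is a zero of $F$. The projection property of $z^*$ then gives $\liminf_k\langle z^*,\bar z_k\rangle\ge0$. Since $kR_k\to0$, we have $\limsup_k k\langle\bar e_k,\bar z_k\rangle\le0$.

By (12), $\|\bar z_k\|^2\le\|\bar v_k\|^2+2\langle\bar e_k,\bar z_k\rangle$. Hence (6) implies

$$
|(\bar z_k,\bar q_k)|^2\le(1-\mu_0/k)\,|(\bar z_{k-1},\bar q_{k-1})|^2+o(1/k),
$$

so $\bar z_k\to0$. The gap estimate follows from $0\le\mathcal G(z_k)\le\|F(z_k)\|\|\bar z_k\|$. ∎

For the inner solver we use the following result of Lee and Kim [7, Theorem 4.1]. If $G$ is monotone and $L_G$-Lipschitz on a Euclidean space and $G(\widehat z)=0$, then $i$ steps of their fast extragradient method, started at $w$, use at most $2i$ evaluations and return $w^+$ with

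$$
\|G(w^+)\|\le 2L_G\|w-\widehat z\|/i .
$$

At outer iteration $k$, let $G_k(z)=z-v_k+\eta_kF(z)$ and start from $\widetilde z_k$. Run this method in rounds of $\lceil4(1+\eta_kL)\rceil$ steps, restarting after each round. Accept the first round output that satisfies (4).

**Proposition 2.4.** *Suppose that Assumption 1.1, (1) and (5) hold in Euclidean spaces. For $N\ge\max\{2,\lambda L,1/(\lambda L)\}$, this deterministic method produces an admissible sequence $z_2,\dots,z_N$ using at most*

$$
C\lambda LN^2\log\bigl(2+\min\{N,1/\omega_N\}\bigr)
$$

*evaluations of $F$.*

*Proof.* The mapping $G_k$ is $1$-strongly monotone. Let $\widehat z_k$ be its zero. The output $w^i$ of round $i\ge1$ satisfies

$$
\|w^i-\widehat z_k\|\le\|G_k(w^i)\|\le2^{-i}\|\widetilde z_k-\widehat z_k\|. \tag{13}
$$

Since $\widetilde z_k-\widehat z_k=\eta_k(F(\widehat z_k)-F(z_{k-1}))$, we obtain

$$
\|G_k(w^i)\|\le2^{-i}\eta_kL\bigl(\|w^i-z_{k-1}\|+\|G_k(w^i)\|\bigr).
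$$

Thus (4) holds once $2^{-i}\eta_kL\le\delta_k/2$. The method is therefore well defined, and iteration $k\le N$ uses $I_k\le C\log N$ rounds.

Suppose now that $\omega_N>0$. By (8),

$$
\|\widetilde z_k-\widehat z_k\|\le\|\widetilde z_k-z_k\|+\|R_k\|\le(C+\sqrt k\,\mathsf E_k)k^{-3/2}M_{k-1}.
$$

Hence (13) gives $I_k\le1+\log_2((C+\sqrt k\,\mathsf E_k)/\omega_N)$. Since $\sum_{k\le N}k\mathsf E_k^2\le CN$, the total number of rounds is at most $CN\log(2/\omega_N)$. Each round costs at most $C\lambda LN$ evaluations. ∎

## 3 A Family of Hard Saddle-Point Problems

The construction has one scalar primal variable $h$ and $m$ blocks, each containing a chain of length $n$. As $h$ moves toward its optimal value, it activates the blocks one at a time. An accurate proximal step must reach the end of the active chain, while a query can advance only that chain, and only by one coordinate.

Chains and random rotations are standard tools [4, 12], and a gate that withholds the next coordinate appears in the nonconvex construction of [2]. Our block is a smoothed saddle form of the maximum function of Nemirovski and Yudin [10], with the multipliers parametrized by their tail sums. This parametrization allows a block to be switched on and off without losing convexity–concavity.

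Fix integers $m,n\ge1$ and numbers $0<\kappa\le\gamma\le1$ and $0<H\le1/2$ such that $(n+1)\kappa\le1$. Fix also a smooth function $\chi:\mathbb R\to[0,1]$ that is supported in $(0,1)$ and equals one on $[1/3,2/3]$. Define

$$
\ell=\frac{H}{2m},\qquad b=c_0\ell\sqrt\kappa,\qquad
t_j(h)=3b\,\chi\Bigl(\frac{|h|-H/2}{\ell}-j+1\Bigr),\quad 1\le j\le m.
$$

The gates $t_j$ have disjoint supports contained in $\{H/2<|h|<H\}$. Each equals $3b$ when $|h|$ lies in a certain interval of length $\ell/3$. We choose the absolute constant $c_0>0$ so small that

$$
|t_j'|\le\sqrt\kappa,\qquad b|t_j'|\le\kappa/4,\qquad b|t_j''|\le\kappa/2. \tag{14}
$$

Let $\varphi$ be the convex function with $\varphi(0)=0$ and $\varphi'(\xi)=\min\{1,(\xi/b-1)_+\}$. It vanishes on $(-\infty,b]$ and has slope one on $[2b,\infty)$. Put

$$
\mathcal P=\{p\in\mathbb R^n:b\ge p_1\ge\dots\ge p_n\ge0\}.
$$

We use the conventions $p_0=b$ and $p_{n+1}=x_{n+1}=0$. The numbers $\pi_i=p_{i-1}-p_i$, $1\le i\le n+1$, are then nonnegative and sum to $b$. For $t\in\mathbb R$ and $x,y\in\mathbb R^n$, define

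$$
B(t,x,y)=\max_{p\in\mathcal P}\Bigl\{\sum_{i=1}^{n+1}\pi_i\varphi(t-x_i)+\langle p,y\rangle-\frac12\|p\|^2\Bigr\}. \tag{15}
$$

Write $\varphi_i=\varphi(t-x_i)$ and $\varphi_i'=\varphi'(t-x_i)$. Summation by parts turns the objective into $b\varphi_1+\langle p,\widehat y\rangle-\|p\|^2/2$, where

$$
\widehat y_i=y_i+\varphi_{i+1}-\varphi_i .
$$

Thus the maximizer $p$ is the projection of $\widehat y$ onto $\mathcal P$. The function $B$ is continuously differentiable, with

$$
\partial_tB=\sum_{i=1}^{n+1}\pi_i\varphi_i'\in[0,b],\qquad \partial_{x_i}B=-\pi_i\varphi_i',\qquad \nabla_yB=p. \tag{16}
$$

For $x,y\in(\mathbb R^n)^m$ and a shift $u\in\mathbb R$, set

$$
\mathcal L_u(h,x,y)=\frac\kappa2(h-1)^2+\frac\gamma2\|x\|^2-\frac{1+\gamma}{2}\|y\|^2+\sum_{j=1}^mB\bigl(t_j(h)-u,\ x^j,\ y^j-3u\mathbf 1\bigr). \tag{17}
$$

The primal variable is $(h,x)$. We denote the associated saddle operator by $F_u$.

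**Lemma 3.1.** *For every $u$, the mapping $F_u$ is $(\kappa/2)$-strongly monotone and $32$-Lipschitz.*

*Proof.* The function $\varphi$ is a supremum of affine functions with slopes in $[0,1]$. For fixed $y$, the sum in (17) is therefore a supremum of functions

$$
\sum_j b_jt_j(h)+\text{an affine function of }x,\qquad 0\le b_j\le b.
$$

By (14) and the disjointness of the supports, each becomes convex after adding $\kappa h^2/4$. Hence $\mathcal L_u$ is $(\kappa/2)$-strongly convex in $(h,x)$.

Next, $B(t,x,y-3u\mathbf 1)-\|y\|^2/2$ is the maximum over $p\in\mathcal P$ of an affine function of $p$ minus $\|y-p\|^2/2$. That expression is jointly concave in $(p,y)$, so its maximum is concave in $y$. Thus $\mathcal L_u$ is $\gamma$-strongly concave in $y$, and strong monotonicity follows.

For the Lipschitz bound, equip all arrays with Euclidean norms. By (14),

$$
\sum_j|t_j(h)-t_j(h')|\le\sqrt\kappa\,|h-h'|,\qquad b\sum_j|t_j'(h)-t_j'(h')|\le\frac\kappa2|h-h'|.
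$$

Since $(n+1)\kappa\le1$, the array $\xi_i^j=t_j(h)-u-x_i^j$ is $2$-Lipschitz in $(h,x,y)$. Hence $(p_i^j)$ is $5$-Lipschitz and $(\pi_i^j)$ is $10$-Lipschitz. As $0\le\pi_i^j\le b$, and $\varphi'$ is $(1/b)$-Lipschitz with values in $[0,1]$, the array $(\pi_i^j\varphi'(\xi_i^j))$ is $12$-Lipschitz.

The $h$-derivative of the sum in (17) is $\sum_jt_j'(h)\sum_i\pi_i^j\varphi'(\xi_i^j)$. Its Lipschitz constant is at most $12\sqrt{(n+1)\kappa}+\kappa/2\le13$. Including the quadratic terms gives the bound $13+12+5+2=32$. ∎

The next lemma limits the information contained in one query.

**Lemma 3.2.** *Let $u\ge0$ and $0\le l\le n$, and suppose that $|x_i|,|y_i|\le u$ for $l<i\le n$. At the point $(t-u,x,y-3u\mathbf 1)$, the derivatives $\partial_{x_i}B$ and $\partial_{y_i}B$ vanish for $i>l+1$. Setting these coordinates of $x$ and $y$ to zero changes neither the value nor the gradient of $B$. If $t=0$, both assertions hold for $i>l$.*

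*Proof.* For $i>l$, the vector being projected satisfies $\widehat y_i\le u-3u+2u=0$. Setting the corresponding coordinates of any $p\in\mathcal P$ to zero preserves feasibility and does not increase the distance to $\widehat y$. The maximizer therefore has $p_i=0$ for $i>l$, and its remaining coordinates depend only on $\widehat y_1,\dots,\widehat y_l$. Also $\pi_i=0$ for $i>l+1$. The first two assertions follow from (15) and (16).

If $t=0$, then $t-u-x_{l+1}\le0$. Hence $\varphi_{l+1}=\varphi_{l+1}'=0$, and coordinate $l+1$ drops out as well. ∎

We now show that an approximate proximal step must reach the end of an active chain, provided that its center is nearly nonnegative. Write $v_-$ for the vector with coordinates $\max\{-v_i,0\}$.

**Lemma 3.3.** *Let $\mu>0$, and suppose that at the point $(3b,x,y)$,*

$$
\|(\mu x+\nabla_xB)_-\|\le\zeta,\qquad \|((1+\mu)y-\nabla_yB)_-\|\le\zeta .
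$$

*Then*

$$
b\le e^{3\mu n}\bigl(|x_n|+|y_n|+2\sqrt n\,\zeta\bigr).
$$

*Proof.* Call the two negative parts $e$ and $e'$. By (16),

$$
\pi_i\varphi_i'\le\mu x_i+e_i,\qquad p_i-y_i\le\mu p_i+e_i'\qquad(1\le i\le n). \tag{18}
$$

For $0\le i\le n$, put $\Gamma_i=\mu\sum_{l=i}^np_l+\sqrt n\,\zeta$. We claim that

$$
1\le i\le n,\quad\Gamma_i<b\quad\Longrightarrow\quad\pi_i\le\mu\Gamma_i+e_i. \tag{19}
$$

This is clear if $\pi_i=0$. Otherwise, a small common increase of $p_i,\dots,p_n$ is feasible. Optimality in (15), followed by (18), gives

$$
\varphi(3b)-\varphi(3b-x_i)\le\sum_{l=i}^n(p_l-y_l)\le\Gamma_i<b.
$$

The left side equals $x_i$ when $x_i\le b$, and is at least $b$ otherwise. Thus $x_i\le\Gamma_i<b$ and $\varphi_i'=1$. Now (18) proves (19).

Let $V_i=p_i+\Gamma_i$. Whenever $i\ge1$ and $V_i<b$, (19) yields

$$
V_{i-1}=(1+\mu)(p_i+\pi_i)+\Gamma_i\le(1+\mu)^2(V_i+e_i).
$$

Since $V_0\ge b$, we may iterate from $n$ down to the largest index at which $V_i\ge b$. This gives

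$$
b\le(1+\mu)^{2n}\bigl((1+\mu)p_n+2\sqrt n\,\zeta\bigr).
$$

If $p_n>0$, a small decrease of $p_n$ is feasible, so $p_n\le\widehat y_n\le|x_n|+|y_n|$. The conclusion follows. ∎

It remains to hide the coordinates. Let $U\in\mathbb R^{D\times mn}$ have orthonormal columns $U_i^j$. For $Z=(h,X,Y)\in\mathbb R^{1+2D}$ and $\tau>0$, put

$$
\Pi Z=(h,x,y)=(h,U^{\mathsf T}X,U^{\mathsf T}Y),\qquad u(Z)=\tau\sqrt{1+\|Z\|^2},
$$

and define

$$
\mathcal L^U(Z)=\frac\kappa2(h-1)^2+\frac\gamma2\|X\|^2-\frac{1+\gamma}{2}\|Y\|^2+\sum_jB\bigl(t_j(h)-u(Z),\ x^j,\ y^j-3u(Z)\mathbf 1\bigr). \tag{20}
$$

The quadratic terms form $f-g$, and the sum is $\Psi$. Let $F^U$ be the saddle operator. The shift grows with $\|Z\|$ so that the size of the queries need not be restricted.

**Proposition 3.4.** *There are $K_0,\tau_0>0$, independent of $D$ and $U$, such that the following statements hold for $0<\tau\le\tau_0$.*

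*(i) The function $\mathcal L^U$ satisfies Assumption 1.1 with $L=33$. The mapping $F^U$ is $(\kappa/4)$-strongly monotone, its zero is $(1,0,0)$, and*

$$
\|F^U(0)\|=\kappa,\qquad \|\Pi F^U(Z)-F_0(\Pi Z)\|\le K_0u(Z).
$$

*(ii) Let $D>mn$ and let $U$ be uniformly distributed. Suppose that a method makes fewer than $mn$ queries and returns at most $N$ points. With probability at least*

$$
1-\frac{mn(mn+N)}{\tau^2(D-mn)},
$$

*there is an index $j$ such that $|x_n^j|,|y_n^j|\le u(Z)$ at every returned point $Z$.*

*Proof.* (i) Regard the sum in (20) as a function of two independent variables $u$ and $Z$. Its gradient is bounded and Lipschitz, with constants independent of $D$ and $U$.

Let $F_u^U$ be the saddle operator obtained by freezing $u$. It is the orthogonal direct sum of $F_u$ and a diagonal map with entries $\gamma$ and $1+\gamma$. It is therefore $(\kappa/2)$-strongly monotone and $32$-Lipschitz.

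The gradient and Hessian of $u(\cdot)$ have norm at most $\tau$. For $\tau\le1$, the chain rule consequently gives

$$
\|F^U(Z)-F_{u(Z)}^U(Z)\|\le K'\tau,
$$

$$
\bigl\|F^U(Z)-F^U(Z')-F_{u(Z)}^U(Z)+F_{u(Z)}^U(Z')\bigr\|\le K'\tau\|Z-Z'\|,
$$

with $K'$ independent of $D,U,\tau$. For small $\tau$, the second estimate proves the asserted monotonicity and Lipschitz bounds. Applying monotonicity to pairs with equal dual variables, or equal primal variables, proves convexity–concavity.

The comparison with $F_0$ follows from the first estimate, the Lipschitz dependence on $u$, and $\tau\le u(Z)$. At $(0,0,0)$ and $(1,0,0)$, all gates vanish and (16) gives $\nabla B=0$. This proves the remaining assertions.

(ii) Fix the random seed and run the method against a simulated oracle. The oracle keeps counters $l_j$, initially zero, and calls $U_i^j$ *exposed* when $i\le l_j$. If a query has $t_j(h)\ne0$ and $l_j<n$, it increases $l_j$ by one. This occurs for at most one $j$. It then evaluates (20) and its gradient with all unexposed columns replaced by zero.

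The next column to be exposed is determined by those already exposed. By rotational invariance, conditionally on the history, each unexposed column is uniform on the unit sphere of a subspace of dimension at least $D-mn$. For a point $Z$ determined by this history, Markov's inequality gives

$$
\mathbb P\bigl(\langle U_i^j,X\rangle^2+\langle U_i^j,Y\rangle^2>u(Z)^2\bigr)\le\frac{1}{\tau^2(D-mn)}.
$$

Take a union bound over all queries and outputs, and over the columns still unexposed when each is submitted. With the stated probability, all the corresponding coordinates have modulus at most $u(Z)$.

On this event, Lemma 3.2 shows inductively that the simulated and true answers coincide. Fewer than $mn$ columns are exposed, so some $U_n^j$ remains unexposed when the outputs are returned. ∎

## 4 The Lower Bound and the Complexity of the Algorithm

We first explain the exponent $3/2$. For stepsizes of order $\bar\eta$, we take $\gamma=1/\bar\eta$ and $\kappa\asymp\gamma/N$. Then $h$ moves by about $1/N$ per step, so it can visit $m\asymp N$ gates. Convexity permits $b^2\asymp\kappa/N^2$. An active block is therefore displaced by about $b/\sqrt\gamma\asymp N^{-3/2}$. Resolving this displacement to accuracy $\varepsilon$ requires about $\gamma^{-1}\log(N^{-3/2}/\varepsilon)$ coordinates of its chain.

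The following theorem makes this precise for general stepsizes and arbitrary choices of the errors.

**Theorem 4.1.** *Let $a,r>0$, $d<ar$ and $K\ge1$. There are $c_1,C_1>0$, depending only on $a,r,d,K$, with the following property. Suppose that*

$$
N\ge C_1,\qquad \bar\eta L\ge C_1,\qquad 0\le\varepsilon\le KN^{-3/2},
$$

*and consider (2) with $z_1=q_1=0$ and any prescribed stepsizes satisfying*

$$
\frac{k\bar\eta}{(1+r)N}\le\eta_k\le\bar\eta\qquad(2\le k\le N). \tag{21}
$$

*Put $\Xi=2+\min\{N,N^{-3/2}/\varepsilon\}$. There is a family of problems on a common Euclidean space, each satisfying Assumption 1.1, $\|z^*\|=1$ and $\|F(0)\|\le1/(\bar\eta N)$, such that:*

*(i) For every method making at most $c_1\bar\eta LN\log\Xi$ queries, there is a member of the family on which it returns $z_2,\dots,z_N$ with $\max_k\|R_k\|\le\varepsilon$ with probability at most $1/4$.*

*(ii) On every member, if $k\le N$ and $\|R_i\|\le\varepsilon$ for $2\le i\le k$, then*

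$$
\min\{\|F(z_k)\|,\mathcal G(z_k)\}\ge\frac{c_1}{\bar\eta N}.
$$

*Proof.* Multiplying $\mathcal L$ by a constant and dividing the stepsizes by that constant leaves (2) unchanged. We may thus assume $L=33$. In this proof, $C$ depends only on $a,r,d$, and $N$ is sufficiently large in terms of $a,r,d,K$. Set

$$
\gamma=1/\bar\eta,\qquad \kappa=\kappa_0\gamma/N,\qquad \rho=b/\sqrt\gamma,\qquad \bar\varepsilon=\varepsilon+N^{-2}.
$$

The parameters $\kappa_0\le1$, $H$, $m$ and $n$ are chosen below.

In Steps 1–4, we consider any sequence $z_k=(h_k,w_k)$, $w_k=(x_k,y_k)$, whose residuals for the operator $F_0$ have norm at most $\bar\varepsilon$. Superscripts $h$ and $w$ denote components.

*Step 1. Every gate is visited.* By (14) and (16),

$$
h_k=v_k^h+R_k^h+\eta_k\kappa(1-h_k+\varsigma_k),\qquad |\varsigma_k|\le\tfrac14. \tag{22}
$$

Since $\eta_k\kappa\le\kappa_0/N$ and, for large $N$, $\bar\varepsilon\le\kappa_0/N$, we have $|h_k|\le|v_k^h|+3\kappa_0/N$. Lemma 2.1 gives $|h_k|\le C\kappa_0k/N$. Fix $\kappa_0$ so that $C\kappa_0\le1/4$. By (6),

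$$
|v_k^h-h_{k-1}|\le\frac Ck\max_{i<k}|h_i|.
$$

Combining these bounds with (22) gives

$$
|h_k|\le\frac{k}{4N},\qquad |h_k-h_{k-1}|\le\frac CN. \tag{23}
$$

Let $\bar h=\max_{k\le N}|h_k|$. Equation (22) also gives

$$
h_k-h_{k-1}\ge\tfrac12\eta_k\kappa-C\bar h/k-\bar\varepsilon .
$$

Summing over $N/2<k\le N$ and using (21), we obtain

$$
C\bar h\ge\frac{\kappa_0}{8(1+r)}-N\bar\varepsilon .
$$

Hence $\bar h\ge H$ for a constant $H\in(0,1/4]$ depending only on $a,r,d$. These estimates did not use the positions of the gates, so we may use this $H$ in the construction.

Take $m=\lfloor\vartheta N\rfloor$, with $\vartheta\in(0,1]$ small enough that $\ell/3$ exceeds the increment bound in (23). Then, for every $j$, some index $k\le N$ has $t_j(h_k)=3b$. At that index $|h_k|\ge H/2$, so (23) gives $k\ge2HN$.

*Step 2. The blocks stay small.* For fixed $t$, the function $A(x,y)=B(t,x,y)-\|y\|^2/2$ is convex–concave. By (15), $A(x,0)\ge0$ and $A(0,y)\le b\varphi(t)$. Therefore

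$$
\langle\nabla_xA,x\rangle-\langle\nabla_yA,y\rangle\ge A(x,0)-A(0,y)\ge-b\varphi(t).
$$

At most one gate is nonzero, and $\varphi(3b)\le2b$. Thus

$$
\langle F_0^w(h,w),w\rangle\ge\gamma(\|w\|^2-2\rho^2).
$$

Taking the inner product of the $w$-component of the residual equation with $w_k$ shows that

$$
\|w_k\|\le2\rho\qquad\text{or}\qquad(1+\eta_k\gamma/2)\|w_k\|\le\|v_k^w\|+\bar\varepsilon. \tag{24}
$$

By (21), there is $k_0\le C\sqrt N$ such that $\eta_k\gamma/2\ge|d|/(ak)+N^{-1/2}$ for $k_0\le k\le N$. For $k\le k_0$, (24) and Lemma 2.1 give

$$
\|w_k\|\le W:=C\sqrt N(\bar\varepsilon+\rho),
$$

where we take $C\ge2$. Suppose this bound holds before some $k>k_0$. Then (6) gives

$$
\|v_k^w\|+\bar\varepsilon\le\Bigl(1+\frac{|d|}{ak}+N^{-1/2}\Bigr)W,
$$

so (24) yields $\|w_k\|\le W$. By induction and (6),

$$
\|w_k\|+\|q_k^w\|\le C\sqrt N(\bar\varepsilon+\rho)\qquad(k\le N). \tag{25}
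$$

*Step 3. The centers are nearly nonnegative.* In each block, the residual equation reads

$$
v_k^w+R_k^w=\bigl((1+\eta_k\gamma)x_k+\eta_k\nabla_xB,\ \ (1+\eta_k\gamma+\eta_k)y_k-\eta_k\nabla_yB\bigr). \tag{26}
$$

Put $\nu_k=\|(v_k^w+R_k^w)_-\|$. Since $\nabla_xB\le0$ and $\nabla_yB\ge0$ coordinatewise, (26) implies $\|(w_k)_-\|\le\nu_k/(1+\eta_k\gamma)$. For $HN\le k<N$, it follows from (2), (21) and (25) that

$$
\nu_{k+1}\le\|(w_k)_-\|+\frac{\|q_{k+1}^w\|}{k}+\bar\varepsilon
\le\frac{\nu_k}{1+H/(1+r)}+C\Bigl(\bar\varepsilon+\frac{\rho}{\sqrt N}\Bigr).
$$

By (25), the initial value $\nu_{\lceil HN\rceil}$ is at most $C\sqrt N(\bar\varepsilon+\rho)$. By time $2HN$, its contribution has decreased by a factor exponential in $N$. Hence

$$
\nu_k\le C\bigl(\bar\varepsilon+\rho/\sqrt N\bigr)\qquad(2HN\le k\le N). \tag{27}
$$

*Step 4. The end of every chain is reached.* Fix $j$, and choose $k\ge2HN$ with $t_j(h_k)=3b$. After division of (26) by $\eta_k$, Lemma 3.3 applies with

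$$
\mu=\gamma+1/\eta_k\le C\gamma,\qquad \zeta=\nu_k/\eta_k\le C\gamma\nu_k .
$$

Using (27), $b=\sqrt\gamma\rho$ and $\sqrt{\gamma n}\le e^{\gamma n}$, we find

$$
b\le e^{C_3\gamma n}\bigl(|x_{k,n}^j|+|y_{k,n}^j|\bigr)+C_3e^{C_3\gamma n}\Bigl(\frac{\bar\varepsilon}{\rho}+\frac1{\sqrt N}\Bigr)b, \tag{28}
$$

where $C_3\ge1$ depends only on $a,r,d$. Choose

$$
n=\Bigl\lfloor\frac{\log\Xi}{4C_3\gamma}\Bigr\rfloor .
$$

For large $\bar\eta$, we have $n\ge1$ and $n\ge\log\Xi/(8C_3\gamma)$. Since $\Xi\le2N$, the requirement $(n+1)\kappa\le1$ also holds.

The definitions give $\rho\ge N^{-3/2}/(C\vartheta)$ and $N^{3/2}\varepsilon\,\Xi\le3K$. Since $e^{C_3\gamma n}\le\Xi^{1/4}$, the coefficient of $b$ on the right of (28) is at most

$$
C\Xi^{1/4}\bigl(\vartheta N^{3/2}\varepsilon+N^{-1/2}\bigr)\le C\bigl(\vartheta K+N^{-1/4}\bigr).
$$

Decrease $\vartheta$, depending only on $a,r,d,K$, so that this is at most $1/2$ for large $N$. We conclude that

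$$
\text{for every }j\text{ there is }k\le N\text{ with}\quad |x_{k,n}^j|+|y_{k,n}^j|\ge b_*:=\tfrac12b\,\Xi^{-1/4}. \tag{29}
$$

*Step 5. Passage to the hidden problems.* We take the family (20). Suppose that a sequence $Z_k$ has residuals at most $\varepsilon$ for $F^U$. Monotonicity gives $\|Z_k\|\le\|v_k\|+\bar\eta\kappa+\varepsilon$. By Lemma 2.1, $\|Z_k\|\le C$, and so $u(Z_k)\le C\tau$.

The first two relations in (2) commute with $\Pi$. By Proposition 3.4(i), the sequence $\Pi Z_k$ therefore has residuals at most $\varepsilon+C\bar\eta K_0\tau$ for $F_0$. Choose $\tau\le\tau_0$, independently of $D$ and $U$, so small that this is at most $\bar\varepsilon$ and $2u(Z_k)<b_*$.

Then (29) is incompatible with the event in Proposition 3.4(ii). For sufficiently large $D$, a method using fewer than $mn$ queries thus succeeds with probability at most $1/4$ on average over $U$, and hence for some $U$. Since $mn\ge\vartheta\bar\eta N\log\Xi/C$, assertion (i) follows.

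The bounds $\|Z_k\|\le C$ and $|h_k|\le1/4$ use only the residuals up to time $k$. Under the hypothesis of (ii), we therefore have $\|Z_k-(1,0,0)\|\ge3/4$. Strong monotonicity gives $\|F^U(Z_k)\|\ge3\kappa/16$. Strong convexity–concavity gives $\mathcal G(Z_k)\ge9\kappa/128$. This proves (ii). ∎

We now combine the two bounds.

**Theorem 4.2.** *Suppose that (1) and (5) hold. There are $c_2,C_2>0$, depending only on $\alpha,\theta,c,\sigma,\beta$, such that for every $N\ge C_2\max\{\lambda L,1/(\lambda L)\}$,*

$$
c_2\le\frac{\mathcal Q_N}{\lambda LN^2\log\bigl(2+\min\{N,1/\omega_N\}\bigr)}\le C_2 .
$$

*In particular, $\mathcal Q_N\asymp\lambda LN^2\log N$ for the test (3). For the family (4), $\mathcal Q_N=O(N^2)$ if and only if $\inf_k\omega_k>0$.*

*Proof.* Proposition 2.4 gives the upper bound.

For the lower bound, take $z_1=q_1=0$ and $\bar\eta=\lambda N$, so that (21) holds. On any problem with $\lambda\|F(0)\|\le N^{-2}$, Lemma 2.2 gives

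$$
M_k\le Ck^2N^{-2},\qquad \|z_k-z_{k-1}\|\le CkN^{-2}.
$$

Put $\beta'=\min\{\beta,1\}-1/2>0$. By (4) and (5), every admissible sequence then satisfies, for $k\le N$,

$$
\|R_k\|\le C(k\delta_k+\sqrt k\,\omega_k)N^{-2}\le\varepsilon:=C'(N^{-\beta'}+\omega_N)N^{-3/2}, \tag{30}
$$

where $C'\ge1$ depends only on the stated parameters. Apply Theorem 4.1 with this $\varepsilon$ and $K=2C'$. Its problems satisfy the required bound on $F(0)$, and

$$
\log\Xi\ge\log\Bigl(2+\frac{\min\{N^{\beta'},1/\omega_N\}}{2C'}\Bigr)\ge\frac1C\log\bigl(2+\min\{N,1/\omega_N\}\bigr).
$$

This proves the lower bound. The last assertion follows because $(\omega_k)$ is nonincreasing. ∎

The next corollary expresses the result in terms of a target accuracy.

**Corollary 4.3.** *Fix $L$ and the parameters in (1) and (5). Consider Euclidean problems of arbitrary dimension satisfying Assumption 1.1 and $\|z^*\|\le1$, with $z_1=q_1=0$. As $\epsilon\downarrow0$, the worst-case query budget needed to produce, with probability at least $1/2$, an admissible sequence whose last term satisfies $\|F(z_k)\|\le\epsilon$ is*

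$$
\Theta(\epsilon^{-1}\log\epsilon^{-1})\quad\text{if }\omega_k\equiv0,\qquad\qquad
\Theta(\epsilon^{-1})\quad\text{if }\omega_k\equiv1 .
$$

*The same bounds hold for the target $\mathcal G(z_k)\le\epsilon$.*

*Proof.* Here $M_1\le\lambda L$. By Lemma 2.2, the residual and the gap are $O(k^{-2})$ uniformly over the class. Proposition 2.4 with $N\asymp\epsilon^{-1/2}$ gives the upper bounds.

For the lower bounds, choose $N\asymp\epsilon^{-1/2}$ with $c_1/(\lambda N^2)>\epsilon$, and use the family from the preceding proof. By (30) and Theorem 4.1(ii), no admissible sequence reaches the target by time $N$. A successful method must therefore produce an admissible initial segment $z_2,\dots,z_N$, to which Theorem 4.1(i) applies. ∎

**Remark 4.4.** With $r=1$, $d=0$ and $\eta_k\equiv\bar\eta$, recursion (2) is the inexact Halpern proximal iteration anchored at zero. For large $\bar\eta L$ and any fixed $p>3/2$, Theorem 4.1 shows that a uniform residual tolerance $N^{-p}$ forces $\Omega(\bar\eta LN\log N)$ queries. The exponent $3/2$, which occurs in the sufficient conditions of [1, 13], is thus also the point beyond which a logarithmic cost per subproblem becomes unavoidable.

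**Remark 4.5.** The hard problems depend on $N$, and their dimension grows with $N$. The lower bounds therefore do not conflict with the little-$o$ rates of [8] on a fixed problem, or with its experiments on structured problems. Our construction uses nonlinear coupling, and we make no corresponding claim for bilinear coupling or for fixed dimension.

## References

1. K. Antonakopoulos, S. J. Wright. Accelerated second-order methods for monotone equations under higher-order smoothness. arXiv:2612.10213 (2026).
2. Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.* 199 (2023).
3. R. I. Boţ, E. Chenchene. Extra-gradient method with flexible anchoring: strong convergence and fast residual decay. Preprint (2024).
4. Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.* 184 (2020).
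5. Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. RECAPP: crafting a more efficient Catalyst for convex optimization. *ICML* (2022).
6. J. Diakonikolas. Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities. *COLT* (2020).
7. S. Lee, D. Kim. Fast extra gradient methods for smooth structured nonconvex-nonconcave minimax problems. *NeurIPS* (2021).
8. H.-l. Li, Y.-b. Xiao. Tikhonov-regularized dynamics and inexact algorithms for nonlinear saddle-point problems. arXiv:2610.39133 (2026).
9. A. S. Nemirovsky. Information-based complexity of linear operator equations. *J. Complexity* 8 (1992).
10. A. S. Nemirovski, D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley (1983).
11. Y. Ouyang, Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Math. Program.* 185 (2021).
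12. B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS* (2016).
13. L. Yang, H. Lan, D. Hou, L. Liang, K.-C. Toh. An inexact Halpern-accelerated preconditioned generalized proximal point algorithm for the maximal monotone inclusion problem. arXiv:2610.05742 (2026).
14. T. Yoon, E. K. Ryu. Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm. *ICML* (2021).
15. J. Zhang, M. Hong, S. Zhang. On lower iteration complexity bounds for the convex concave saddle point problems. *Math. Program.* 194 (2022).
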